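# The Prior as a Catalyst: Compute Bounds for In-Context Learning of Hidden-Feature Tasks from Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-parameter linear transformer learns the task prior early in pretraining and later forgets it [Lee, 2025]. We show that when the tasks share a hidden feature, this detour can be necessary for acquiring in-context learning cheaply. We allow any architecture and optimizer, assume that gradients carry Gaussian noise at the scale of minibatch noise, and measure compute as parameters times prompts.

Consider regression from $n\le d/8$ demonstrations on an even, $\pm1$-valued single-index feature of Gaussian inputs in $\mathbb R^d$, with information exponent $k\geq2$. Up to a factor $O(\log d)$, the optimal compute is
$$\min\{d^{k/2+1}/(nm^2),\ d^{k+1}/n^2\},$$
where $m$ measures the asymmetry of the prior. One predictor is optimal for all priors, yet label-equivariant models always pay the second price. A population-gradient run that pays much less must identify the direction of the prior by the time it learns in context. For fixed $n$, a small transformer with a suitable activation and initialization uses the prior and then forgets it, with near-optimal compute when $k=2$. In a second model, with labels in a finite field, the gap is exponential.

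## 1 Introduction

A language model can answer a prompt by recalling what it learned about tasks in pretraining, or by inferring the task from the demonstrations. These two modes of in-context learning (ICL) are called *task recognition* and *task learning* [Pan et al., 2023]. They are often described as competitors [Wang et al., 2024].

Lee [2025] gives a solvable account of this competition. Tasks are drawn around a nonzero center, and a transformer has one parameter for each mode. The prior strength rises and then returns to zero, while the in-context strength keeps growing. Since the optimum does not use the prior, the parameter that stores it looks dispensable. We therefore ask:

*Does pretraining need the prior that it later forgets?*

In Lee's model it does not, because the features are given and the loss is quadratic. We add one ingredient: the tasks depend on a feature that pretraining has to find. A biased prior reveals this feature through single examples. A symmetric prior reveals it only through pairs of examples, and that signal is quadratically weaker.

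We turn this observation into four results. The lower bounds hold for every architecture and optimizer in the noisy-gradient model of Section 3.3.

1. For the single-index features of Section 3.1, we determine the compute needed for task learning up to a logarithm (Theorem 4.1). For fixed $n$, an asymmetric prior lowers it from $d^{k+1}$ to $d^{k/2+1}$. Building the label symmetry of the optimal predictor into the model forfeits this gain (Corollary 4.2).
2. Every population-gradient run that is much cheaper than the symmetric cost identifies the direction of the prior no later than it acquires task learning, with high probability (Theorem 4.3).
3. A transformer with one trained feature and two head parameters, with a suitable activation and initialization, beats the symmetric cost by a factor of nearly $d$ for fixed $n$. Its prior strength rises and falls as in Lee's model (Theorem 4.4).
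4. For a family of tasks over a finite field, task learning is achievable with polynomial compute if and only if some task has inverse-polynomial probability (Theorem 4.5).

## 2 Related Work

Several experiments suggest that memorizable structure helps ICL to emerge. Kirsch et al. [2022] shorten meta-training plateaus by biasing the task distribution. Fu et al. [2023] do so by warming up an in-weights component, which later declines. Singh et al. [2025] find that randomizing labels across contexts delays ICL, and give a toy model of cooperation between strategies. Our question is indebted to these findings. To our knowledge, it had not been proved that no change of architecture or optimizer can replace the bias.

Theory has mostly followed particular architectures. Zhang et al. [2024a] solve gradient flow for linear attention with centered tasks. Zhang et al. [2024b] show how an MLP stores a nonzero task mean. Gibson et al. [2026] and Musat et al. [2026] analyze competing circuits. Closest to our setting, Oko et al. [2024] train a feature layer under linear attention. Their model is linear in the labels, and their sufficient token budget grows as $d^{2k+1}$. We show that in our setting a doubling of the exponent is unavoidable for such models, and that the prior removes it.

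For a single task, the role of the Hermite exponent is well understood [Ben Arous et al., 2021, Damian et al., 2024]. Our use of spherical harmonics follows Joshi et al. [2025], and our matching upper bound is a noisy power method [Hardt and Price, 2014]. Collins et al. [2024] observe that averaging over tasks produces a pairwise signal. Arpino and Venkataramanan [2023] show that symmetry is the source of hardness in mixed sparse regression. Our finite-field tasks resemble those of He et al. [2024], and the help given by a frequent task is akin to curriculum effects for parities [Abbe et al., 2023].

Our lower bounds use gradient variance [Shalev-Shwartz et al., 2017], the junk flow of Abbe and Sandon [2020], and $\chi^2$ contraction [Acharya et al., 2020]. Abbe and Boix-Adserà [2022] use related tools to quantify the cost of input symmetries. Some restriction on gradient access is needed, since precise SGD on a contrived network can simulate any efficient learner [Abbe et al., 2021]. Barzilai and Shamir [2026] discuss how such restrictions differ from ordinary SGD.

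## 3 Settings

We describe the data in Section 3.1, the two modes in Section 3.2, and the training procedures in Section 3.3. Appendix A collects the notation.

### 3.1 In-Context Regression on a Hidden Feature

A prompt consists of $N=n+1$ pairs
$$x_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d),\qquad y_i=w\,g_u(x_i),\qquad g_u(x)=g(u^\top x).$$
A predictor $f$ sees everything except $y_N$. The direction $u$ is drawn once, uniformly from the unit sphere. The task $w\sim\Pi$ is drawn independently for each prompt. Let $h_j$ be the orthonormal Hermite polynomials, and let $c_j=\mathbb E[g(z)h_j(z)]$ for $z\sim\mathcal N(0,1)$.

**Assumption 3.1 (Hidden Feature and Task Prior).**

(i) The function $g:\mathbb R\to\{\pm1\}$ is even and $c_0=0$. Its information exponent is $k=\min\{j:c_j\ne0\}$.

(ii) The task satisfies $w\ne0$ almost surely, $\mathbb Ew^2=1$ and $\mathbb Ew^4\le M$.

The function $\operatorname{sign}(z^2-\operatorname{median}(z^2))$ has $k=2$, and every even $k\geq 2$ occurs (Appendix B). The priors include noncentral Gaussians, as in Lee [2025]. They also include priors on $\{\pm1\}$, which give classification with possibly flipped labels [Wei et al., 2023].

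Write $\mu=\mathbb Ew$ for the task center and $b=1-\mu^2$ for the task dispersion.

**Definition 3.2 (Asymmetry).** Let $\beta(a)=\mathbb E[\operatorname{sign}w\mid |w|=a]$. The *asymmetry* of $\Pi$ is $m=(\mathbb E\beta(|w|)^2)^{1/2}$.

Thus $m=0$ exactly when $\Pi$ is symmetric. Cauchy–Schwarz gives $m\ge|\mu|$, with equality for priors on $\{\pm1\}$.

### 3.2 Task-Learning Risk and Prior Strength

The training risk is $L_{\rm train}(f)=\mathbb E(f-y_N)^2$. Following the idea of Pan et al. [2023], we isolate task learning by making the meaning of the labels unpredictable.

**Definition 3.3 (Task-Learning Risk).** $L_{\rm TL}(f)$ is the risk of $f$ when all labels of a prompt are multiplied by one independent fair sign.

A predictor that ignores the labels has $L_{\rm TL}\ge1$. The predictor
$$f^*=y_1\,g_u(x_1)\,g_u(x_N)\tag{1}$$
has zero risk for every prior.

Suppose $b>0$, and write the $L^2$ projection of $f$ onto the span of $g_u(x_N)$ and $wg_u(x_N)$ as $(\alpha_f+\kappa_fw)g_u(x_N)$. We call $\alpha_f$ the *prior strength* and $\kappa_f$ the *in-context strength*. Up to sign and scale, they extend Lee's two parameters to arbitrary predictors. Since $y_N$ lies in this span,
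$$L_{\rm train}(f)\ge\mathbb E(w-\alpha_f-\kappa_fw)^2\ge b\,\alpha_f^2.\tag{2}$$
So every accurate predictor has small prior strength.

### 3.3 Noisy-Gradient Pretraining and Compute

Let $\mathbb P_u$ be the law of a prompt given $u$. Let $\mathbb P_0$ be the law obtained by replacing the signs of the labels with independent fair signs.

**Definition 3.4 (Run).** At step $t$, a *run* uses its history and its own randomness to choose a batch size $B_t\geq1$ and a map $\phi_t$ from prompts to $\mathbb R^{p_t}$. Let $\xi_t\sim\mathcal N(0,I_{p_t})$ be fresh noise.

- A *population run* must satisfy $\mathbb E_0\|\phi_t\|^2\le p_t$, and receives
$$G_t=\mathbb E_u\phi_t+B_t^{-1/2}\xi_t.$$
- A *sampled run* must satisfy $\|\phi_t\|^2\le p_t\le B_t$, and receives, for fresh prompts $D_i$,
$$G_t=\frac1{B_t}\sum_{i\le B_t}\phi_t(D_i)+B_t^{-1/2}\xi_t.$$

The run outputs a predictor $f_t$ at each time $t\ge0$. It has *compute* $W\geq1$ if $\sum_tp_tB_t\le W$ always. It may know everything except $u$.

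The main example is a network with $p_t$ parameters, where $\phi_t$ is the per-prompt gradient clipped to norm $\sqrt{p_t}$. Then $W$ is parameters times prompts. The update may be any function of past gradients, so momentum, Adam and weight decay are covered.

## 4 Main Results

We first determine the optimal compute (Theorem 4.1) and show that cheap runs identify the prior (Theorem 4.3). We then analyze a transformer (Theorem 4.4) and give the exponential separation (Theorem 4.5). All proofs are in Appendix D.

### 4.1 Compute Needed for Task Learning

**Theorem 4.1 (Compute Law).** *Under Assumption 3.1, let $1\le n\le d/8$, $\varepsilon\in(0,1)$ and*
$$W^*=\min\left\{\frac{d^{k/2+1}}{n\,m^2},\ \frac{d^{k+1}}{n^2}\right\}.$$
*There are $C$ and $d_0$, depending only on $g,M,\varepsilon$, such that for $d\ge d_0$:*

*(i) Every population or sampled run with compute $W$ satisfies*
$$\Pr\big[L_{\rm TL}(f_t)\le1-\varepsilon\text{ for some }t\big]\le C\,(W/W^*)^{1/3}.$$

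*(ii) Some population run with compute $CW^*\log d$ reaches $L_{\rm TL}=L_{\rm train}\le\varepsilon$ with probability at least $1-\varepsilon$.*

The two terms of $W^*$ correspond to the two modes. The first is the cost of finding the feature from the usual meaning of the labels. The second is the cost of finding it by comparing examples within a prompt.

With $\Theta(d)$ parameters, these costs correspond to $d^{k/2}/(nm^2)$ and $(d^{k/2}/n)^2$ prompts. Hence *removing a prior of constant asymmetry squares the number of prompts*. Even a vanishing asymmetry helps, as long as $m^2\gg n/d^{k/2}$.

**Corollary 4.2 (Cost of Ignoring the Prior).** *In the setting of Theorem 4.1, suppose that every $\phi_t$ is unchanged when all labels of a prompt are negated. Then (i) holds with $W^*=d^{k+1}/n^2$, whatever the prior.*

The corollary applies to squared-loss training of any model whose output changes sign with the labels. This includes the label-linear parametrizations analyzed by Zhang et al. [2024a] and Oko et al. [2024]. The optimum (1) has exactly this symmetry. Imposing it therefore excludes no optimal risk, but for fixed $n$ and $m>0$ it raises the optimal compute by a factor of nearly $d^{k/2}$. Randomly flipping the labels of each prompt has the same effect.

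### 4.2 The Prior Is Identified First

A run might hope to profit from a bias without finding out which way it points. The next theorem rules this out.

Let $\Pi^-$ be the law of $-w$. Fix a run, and let $O_t$ be the likelihood ratio of its history up to time $t$ under $\Pi$ against $\Pi^-$, given $u$. These are the odds that the observed gradients give to the true prior over its mirror image.

**Theorem 4.3 (Prior First).** *In the setting of Theorem 4.1, consider any population run with compute $W=\delta\,d^{k+1}/n^2$, where $\delta<1$. Let $\tau$ be the first time at which $L_{\rm TL}(f_t)\le1-\varepsilon$. Then*
$$\Pr\big[\tau<\infty\ \text{ and }\ O_\tau\le\delta^{-1/5}\big]\le C\delta^{1/10}.$$

Together with (2), this constrains both ends of training. A cheap, successful run must collect decisive evidence about the prior by the time task learning appears. If it goes on to small training risk, its predictor has almost no prior strength.

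The first of these statements concerns information in the gradients. The next section exhibits the rise and fall in the predictor itself.

### 4.3 Training Dynamics of a Transformer

For $\gamma\in(0,1)$, let $\sigma$ be the smoothed link $z\mapsto\mathbb E_{z'\sim\mathcal N(0,1)}\,g(\gamma z+\sqrt{1-\gamma^2}z')$, scaled to unit Gaussian norm. We embed each input as $\sigma(v^\top x)$ with $\|v\|=1$, and apply a residual path and a linear attention head:
$$f_{v,\alpha,\kappa}=\sigma(v^\top x_N)\Big(\alpha+\frac\kappa n\sum_{i\le n}\sigma(v^\top x_i)\,y_i\Big).\tag{3}$$
If the embedding equals $g_u$, this is Lee's two-parameter transformer up to sign and scale. Let $r=\mathbb E[\sigma(v^\top x)g_u(x)]$ measure the quality of the feature. The prior and in-context strengths of (3) are $\alpha r$ and $\kappa r^2$.

All parameters are trained together on the squared loss, with fresh minibatches.

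- The pair $(\alpha,\kappa)$ takes SGD steps of size $1/\log^2d$.
- The feature takes normalized steps $v\leftarrow(v-\eta\hat G)/\sqrt{1+\eta^2}$. Here $\hat G$ is the unit vector along the part of the estimated $v$-gradient orthogonal to $v$. If that part vanishes, $v$ is unchanged.

**Theorem 4.4 (Learning and Forgetting the Prior).** *Under Assumption 3.1, fix $g$, $n\geq1$ and $\Pi$ with $0<\mu<1$. Fix also $\alpha_0\in(0,1]$, a horizon $s_*>0$ and $\varepsilon>0$. Start from $(\alpha_0,0)$ and a uniform $v_0$, and use batch size $B=\lceil d^{k-1}\log^{2k+8}d\rceil$. There are $\gamma$ and $\eta$, independent of $d$, such that with probability $1-o(1)$, for all $t\le s_*\log^2d$:*

*(i) $r_t\ge1-\varepsilon$ whenever $t\ge\log^{3/2}d$.*

*(ii) With $s=t/\log^2d$, the pair $(\alpha_t,\kappa_t)$ is within $\varepsilon$ of*
$$\begin{aligned}\alpha(s)&=e^{-2s}(\sinh2\mu s+\alpha_0\cosh2\mu s),\\ \kappa(s)&=1-e^{-2s}(\cosh2\mu s+\alpha_0\sinh2\mu s).\end{aligned}\tag{4}$$

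*The same holds when the algorithm is implemented as a population run or, for bounded or Gaussian $\Pi$, as a sampled run. Its compute is $d^k\,\mathrm{polylog}\,d$.*

The initial value $\alpha_0$ may be arbitrarily small, but it must have the sign of $\mu$. In (4), the prior weight reaches at least $\mu/e$ at $s=1/2$ and then tends to zero, while $\kappa(s)\to1$. By (9) below, taking $s_*$ large and $\varepsilon$ small makes both risks as small as we wish.

The limit of (4) has $\alpha=0$. Yet if $\alpha$ is *fixed* at zero, Corollary 4.2 applies, and every run needs compute $\Omega(d^{k+1})$. For $k=2$, deleting this one parameter raises the cost from a near-optimal $d^2\,\mathrm{polylog}\,d$ to $\Omega(d^3)$.

### 4.4 An Exponential Gap with Many Labels

We keep the rule $y_i=w\,g_u(x_i)$, but now take it in the field $\mathbb F_q$ with $q=2^J$.

An input is a string of $J$ signed tokens $x=(x^1,\dots,x^J)$, independent and uniform on $\{\pm e_1,\dots,\pm e_V\}\subset\mathbb R^V$. The hidden parameter is an embedding table $u=(u_1,\dots,u_J)$, uniform on $(\{\pm1\}^V)^J$. In a fixed basis of $\mathbb F_q$ over $\mathbb F_2$, define $g_u(x)$ by
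$$(-1)^{\operatorname{bit}_j(g_u(x))}=u_j^\top x^j.$$

Tasks are drawn from a prior $\Pi$ on $\mathbb F_q\setminus\{0\}$. Runs are as in Definition 3.4, with independent uniform labels under $\mathbb P_0$. The *task-learning accuracy* of $f$ is $\Pr[f=y_N]$ for a uniformly random task.

**Theorem 4.5 (Task Learning Needs a Frequent Task).** *Let $n\geq1$, $V\ge JN^2$, $\varepsilon\in(0,1)$ and $\pi=\max_w\Pi(w)$.*

*(i) Every population or sampled run with compute $W$ reaches task-learning accuracy $1/q+\varepsilon$ with probability at most $C_\varepsilon(\pi W)^{1/3}$.*

*(ii) There is a one-step run of either kind, with compute $3J^2V^3/(\varepsilon\pi^2)$, that with probability at least $1-\varepsilon$ returns the predictor $y_1g_u(x_N)/g_u(x_1)$. This predictor has accuracy at least $1-1/q$ on every task.*

Let $V$ be polynomial in $J$. Polynomial compute then suffices if and only if $\pi\ge1/\mathrm{poly}(J)$. Pretraining on uniform tasks, the very distribution used for evaluation, costs $\Omega(2^J)$. Moving a fraction $1/J$ of the mass to the task $w=1$ makes the cost polynomial.

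For that prior, the run in (ii) only takes the gradient at zero of a linear model that predicts the bits of a label without any context. The predictor it returns does not depend on the prior. Here the field arithmetic is built into the predictor, and only the embedding is learned.

## 5 Conclusion

In two hidden-feature models, a prior that is absent from the optimal predictor governs the cost of reaching it. The gap is a sharp polynomial for single-index features and exponential for finite-field labels. Prior forgetting can therefore be the end of a shortcut that training needed.

Our lower bounds assume Gaussian gradient noise. For sampled runs they also assume a batch at least as large as the number of parameters. The optimal run of Theorem 4.1 uses designed polynomial statistics, and the transformer matches it only for $k=2$. It remains open whether an exponential gap occurs for tasks whose in-context rule a standard transformer learns by itself.

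## A Some Notations

| Symbol | Meaning |
|---|---|
| $\mathbb E_u$, $\mathbb E_0$ | expectation over a prompt under $\mathbb P_u$, $\mathbb P_0$ |
| $\operatorname{avg}_u$, $\operatorname{Var}_u$ | mean and variance over the hidden parameter |
| $\bar{\mathbb P}$, $\bar{\mathbb E}$ | the mixture $\operatorname{avg}_u\mathbb P_u$ and its expectation |
| $\langle\cdot,\cdot\rangle$ | inner product of $L^2(\mathbb P_0)$ |
| $\rho$ | overlap of two unit vectors, independent and uniform when inside an expectation |
| $C$, $c$ | positive constants independent of $d$, which may change between lines |

## B Likelihood Ratio of a Prompt

We use the standard identity $\mathbb E[h_i(u^\top x)h_j(v^\top x)]=\mathbf 1_{i=j}(u^\top v)^j$ for unit vectors. It gives $\mathbb E[g_u(x)g_v(x)]=R(u^\top v)$, where
$$R(\rho)=\sum_jc_j^2\rho^j.$$
Only even $j\ge k$ occur, so $0\le R(\rho)\le\rho^k$. Moreover, $R$ is continuous on $[-1,1]$ and $R(\pm1)=1$.

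Write $y_i=as_i$ with $a=|w|$ and $s_i=\pm1$, and put $\chi_S^u=\prod_{i\in S}s_ig_u(x_i)$. Given $\varsigma=\operatorname{sign}w$, the signs have density $\prod_i(1+\varsigma s_ig_u(x_i))$ with respect to fair signs. Averaging over $\varsigma$ given $a$ yields
$$\Lambda_u:=\frac{d\mathbb P_u}{d\mathbb P_0}=\Lambda_u^++\Lambda_u^-,\qquad\Lambda_u^+=\sum_{|S|\text{ even}}\chi_S^u,\qquad\Lambda_u^-=\beta(a)\sum_{|S|\text{ odd}}\chi_S^u.$$
The symmetrized prior has density $\Lambda_u^+$, and $\Pi^-$ has density $\Lambda_u^+-\Lambda_u^-$.

Since $\langle\chi_S^u,\chi_{S'}^v\rangle=\mathbf 1_{S=S'}R^{|S|}$ with $R=R(u^\top v)$, we get
$$\langle\Lambda_u^+,\Lambda_v^+\rangle=\sum_{j\text{ even}}\binom NjR^j,\qquad\langle\Lambda_u^-,\Lambda_v^-\rangle=m^2\sum_{j\text{ odd}}\binom NjR^j,\qquad\langle\Lambda_u^+,\Lambda_v^-\rangle=0.\tag{5}$$

*Every even exponent occurs.* By Hobby and Rice [1965], any $l$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $l$ sign changes. Apply this to $1,z^2,\dots,z^{k-2}$ on the Gaussian half-line, parametrized by its distribution function, and extend evenly. The result is $g=\operatorname{sign}P(z^2)$ for a polynomial $P$ of degree at most $k/2$, and $c_j=0$ for $j<k$. Since $\mathbb E[g(z)P(z^2)]>0$, we have $c_k\ne0$.

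## C Moments and Kernels on the Sphere

The moments of the overlap are
$$\mathbb E\rho^{2i}=\frac{(2i-1)!!}{d(d+2)\cdots(d+2i-2)}\le\frac{\mathbb Ez^{2i}}{d^i}.$$
For $N\le d/4$, expanding the exponential therefore gives
$$\mathbb E[\rho^{2i}(1+R(\rho))^N]\le\mathbb E[\rho^{2i}e^{N\rho^2}]\le d^{-i}\,\mathbb E[z^{2i}e^{z^2/4}]=C_id^{-i}.\tag{6}$$

Let $j$ be even. By the Funk–Hecke and Rodrigues formulas [Atkinson and Han, 2012], the kernel $(u^\top v)^j$ acts on spherical harmonics of even degree $\ell\le j$ with eigenvalue
$$\lambda_{j,\ell}=\frac{j!}{(j-\ell)!!\;d(d+2)\cdots(d+j+\ell-2)}.$$
It annihilates all other harmonics. Since $\lambda_{j,\ell+2}/\lambda_{j,\ell}=(j-\ell)/(d+j+\ell)<1$, its largest eigenvalue on mean-zero functions is
$$\lambda_{j,2}=\tfrac j{j+1}\,\mathbb E\rho^{j+2}.\tag{7}$$

**Lemma C.1.** *If $1\le n\le d/8$, then every $\psi\in L^2(\mathbb P_0)$ satisfies*
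$$\operatorname{Var}_u\langle\psi,\Lambda_u^+\rangle\le\lambda^+\,\mathbb E_0\psi^2,\qquad\operatorname{Var}_u\langle\psi,\Lambda_u\rangle\le\lambda\,\mathbb E_0\psi^2,$$
*with $\lambda^+=Cn^2d^{-k-1}$ and $\lambda=C/W^*$.*

*Proof.* Let $F_u$ be $\Lambda_u^+$ or $\Lambda_u$. By (5), $\langle F_u,F_v\rangle=K(u^\top v)$, where $K$ is an even power series with nonnegative, summable coefficients. Let $X(u)$ be $\langle\psi,F_u\rangle$ minus its mean. Cauchy–Schwarz and (7) give
$$\begin{aligned}(\operatorname{avg}X^2)^2&=\langle\psi,\operatorname{avg}_uX(u)F_u\rangle^2\\&\le\mathbb E_0\psi^2\cdot\operatorname{avg}_{u,v}X(u)X(v)K(u^\top v)\\&\le\mathbb E_0\psi^2\cdot\mathbb E[\rho^2(K(\rho)-1)]\cdot\operatorname{avg}X^2.\end{aligned}$$
In (5), the even terms with $j\ge2$ sum to at most $N^2\rho^{2k}(1+R)^N$. The odd terms sum to at most $m^2N\rho^k(1+R)^N$. Now apply (6). ∎

## D Proofs

The *junk run* is the same algorithm with $\mathbb P_u$ replaced by $\bar{\mathbb P}$ in every expectation and every draw. Its history is independent of $u$. We write $\mathbb Q$ for the joint law of $u$ and this history. The first lemma applies to both data models.

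**Lemma D.1.** *Suppose that $\operatorname{Var}_u(\mathbb E_u\psi)\le\lambda\mathbb E_0\psi^2$ for all $\psi$. For a population or sampled run with compute $W$, the joint law of $u$ and the history is within total variation $C(\lambda W)^{1/3}$ of $\mathbb Q$, with $C$ absolute.*

*Proof.* We may condition on the randomness of the algorithm and assume $\lambda W<1$.

*Population runs.* By the chain rule, the Kullback–Leibler divergence of $\mathbb Q$ from the true law is
$$\tfrac12\mathbb E_{\mathbb Q}\sum_tB_t\|\mathbb E_u\phi_t-\bar{\mathbb E}\phi_t\|^2\le\tfrac12\lambda W.$$
Here we averaged over $u$ first, one coordinate at a time. Pinsker's inequality finishes this case.

*Sampled runs, one step.* Fix a history and put $\psi=\phi_t/\sqrt{B_t}$. Then $\|\psi\|^2\le p_t/B_t\le1$ and $\sqrt{B_t}G_t=\sum_i\psi(D_i)+\xi_t$.

Let $\nu_u$ and $\bar\nu$ be the laws of $\psi(D)+\xi$ for a single prompt from $\mathbb P_u$ and from $\bar{\mathbb P}$. Their densities with respect to $\mathcal N(0,I)$ are $\mathbb E_ue_\xi$ and $\bar{\mathbb E}e_\xi$, where $e_\xi=\exp(\xi^\top\psi-\|\psi\|^2/2)$. Hence
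$$\operatorname{avg}_u\chi^2(\nu_u\|\bar\nu)=\mathbb E_\xi\frac{\operatorname{Var}_u(\mathbb E_ue_\xi)}{\bar{\mathbb E}e_\xi}\le\lambda\,\mathbb E_0\mathbb E_\xi\frac{(e_\xi-1)^2}{\bar{\mathbb E}e_\xi}\le C\lambda\frac{p_t}{B_t}.$$
The last step is Cauchy–Schwarz in $\xi$. It uses $\mathbb E_\xi(e_\xi-1)^4\le C\|\psi\|^4$ and Jensen's bound $1/\bar{\mathbb E}e_\xi\le\exp(1/2-\xi^\top\bar{\mathbb E}\psi)$.

Let $H_t$ be the Hellinger distance between the true and junk laws of $G_t$, normalized so that their affinity is $1-H_t^2$. Replace the $B_t$ prompts one at a time. By data processing, each replacement moves the law by at most $\chi^2(\nu_u\|\bar\nu)^{1/2}$ in Hellinger distance. So $\operatorname{avg}_uH_t^2\le C\lambda p_tB_t$.

*Sampled runs, all steps.* It follows that $\mathbb E_{\mathbb Q}\sum_tH_t^2\le C\lambda W$. Fix $x\in(0,1)$. Given $u$, halt both runs just before $\sum_tH_t^2$ would exceed $x$. Backward induction, using $(1-a)(1-a')\ge1-a-a'$, shows that the halted laws have affinity at least $1-x$. They can therefore be coupled to agree with probability at least $1-\sqrt{2x}$.

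By Markov's inequality, the junk run is halted with probability at most $C\lambda W/x$. The total variation is thus at most $\sqrt{2x}+C\lambda W/x$. Take $x=(\lambda W)^{2/3}$. ∎

**Lemma D.2.** *In the setting of Theorem 4.1, a run with compute $W$ whose history is independent of $u$ reaches $L_{\rm TL}\le1-\varepsilon$ with probability at most $C\lambda^+W$.*

*Proof.* Fix a predictor $f$ and clip it to $[-|y_1|,|y_1|]$, which does not increase its risk. Let $\psi=fy_N$, so that $\mathbb E_0\psi^2\le M$. If $L_{\rm TL}(f)\le1-\varepsilon$, then $\langle\psi,\Lambda_u^+\rangle\ge\varepsilon/2$.

Since $\psi$ is odd in $s_N$, it is orthogonal to $\chi_S^u$ unless $N\in S$. By Cauchy–Schwarz and (6),
$$\big(\operatorname{avg}_u\langle\psi,\Lambda_u^+\rangle\big)^2\le M\sum_{S\ni N}\mathbb ER^{|S|}=M\,\mathbb E[R(1+R)^{N-1}]\le Cd^{-k/2}.$$
For large $d$ the mean is thus at most $\varepsilon/4$. Lemma C.1 and Chebyshev's inequality bound the probability of success by $16M\lambda^+/\varepsilon^2$. A run outputs at most $W+1$ predictors, and a union bound concludes. ∎

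### Proof of Theorem 4.1

Part (i) follows from Lemmas C.1, D.1 and D.2, since we may assume $W\le W^*$.

For (ii), let $j=1$ if the first term attains the minimum in $W^*$, and let $j=2$ otherwise. Put $\omega_1=\beta(a)/m$ and $\omega_2=1$. For a unit vector $v$, define
$$\psi_v=\binom Nj^{-1/2}\omega_j\sum_{|S|=j}\ \prod_{i\in S}s_ih_k(v^\top x_i).$$
Appendix B gives
$$\langle\psi_v,\psi_{v'}\rangle=(v^\top v')^{jk},\qquad\mathbb E_u\psi_v=\Gamma\,(u^\top v)^{jk},$$
where $\Gamma=\sqrt N\,mc_k$ for $j=1$ and $\Gamma=\binom N2^{1/2}c_k^2$ for $j=2$. Let $\lambda_*=\lambda_{jk,2}$. By (7), $\lambda_*\geq cd^{-jk/2-1}$, so $1/(\Gamma^2\lambda_*)\le CW^*$.

*The query.* The entries of $Y(v)=vv^\top-I/d$ are harmonics of degree two. Given a unit vector $v_t$, use
$$\phi=d\,\lambda_*^{-1/2}\operatorname{avg}_v[\psi_v\,Y(v)v_t]\in\mathbb R^d.$$
By the definition of $\lambda_*$,
$$\mathbb E_0\|\phi\|^2=d^2\operatorname{avg}_v\|Y(v)v_t\|^2=d-1,\qquad\mathbb E_u\phi=\Gamma d\sqrt{\lambda_*}\,Y(u)v_t.$$
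Fix a constant $\delta\le1/16$ and take $B=\lceil1/(\delta^2\Gamma^2d\lambda_*)\rceil$. Since $W^*\ge d$, a step costs at most $CW^*/\delta^2$. With $\rho_t=u^\top v_t$, the answer $G$ satisfies
$$\frac{G}{\Gamma d\sqrt{\lambda_*}}+\frac{v_t}d=\rho_tu+\zeta_t,\tag{8}$$
where $\zeta_t$ is centered Gaussian with covariance at most $\delta^2I/d$. Let $v_{t+1}$ be the normalization of (8), and take $v_0$ uniform.

*Convergence.* Consider the events
$$|\rho_0|\ge\frac{\varepsilon}{2\sqrt d},\qquad|u^\top\zeta_t|\le\frac{(t+1)\varepsilon}{4\sqrt d},\qquad\|\zeta_t\|\le2\delta\qquad(t\le C\log d).$$
They fail with probabilities at most $\varepsilon/2$, $\sum_t16\delta^2/(\varepsilon(t+1))^2$ and $o(1)$, respectively. For small $\delta$ and large $d$, all hold with probability at least $1-\varepsilon$.

On these events, $|\rho_t|\ge\min\{2^t\varepsilon/(2\sqrt d),1/4\}$ by induction. Indeed, this bound implies $|u^\top\zeta_t|\le|\rho_t|/2$, and then
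$$|\rho_{t+1}|\ge\frac{|\rho_t|/2}{|\rho_t|+2\delta}\ge\min\{2|\rho_t|,1/4\}.$$
After $O(\log d)$ steps we have $|\rho_t|\ge1/4$. One more step gives a vector $v$ within angle $\arcsin(8\delta)$ of $\pm u$.

The predictor $y_1g_v(x_1)g_v(x_N)$ has both risks equal to $2-2R(u^\top v)^2$. This is at most $\varepsilon$ for small $\delta$. ∎

### Proof of Corollary 4.2

Each $\phi_t(D)$ has the same law under $\Pi$ and under its symmetrization, and hence so does the history. Apply Theorem 4.1(i) to the symmetrized prior, which has $m=0$. ∎

### Proof of Theorem 4.3

Pad the run with empty steps to a fixed length $T$, and include $u$ in the filtration. Let $\mathbb Q$ be the law of the junk run for the symmetrized prior. Define, coordinatewise,
$$\bar e_t=\operatorname{avg}_{u'}\langle\phi_t,\Lambda_{u'}^+\rangle,\qquad e_t=\langle\phi_t,\Lambda_u^+\rangle-\bar e_t,\qquad o_t=\langle\phi_t,\Lambda_u^-\rangle.$$
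The conditional mean of $G_t$ is $\bar e_t+e_t+o_t$ under $\Pi$, $\bar e_t+e_t-o_t$ under $\Pi^-$, and $\bar e_t$ under $\mathbb Q$. The sums
$$S_t=\sum_{i\le t}B_i\|e_i\|^2,\qquad A_t=\sum_{i\le t}B_i\|o_i\|^2$$
are predictable. Lemmas C.1 and D.2 give $\mathbb Q(S_T>1)+\mathbb Q(\tau<\infty)\le C\delta$. Put $x=\frac25\log(1/\delta)$.

*Step 1: success requires $A_\tau>x$.* Let $\tau'$ be the first $t$ such that $t=\tau$, or $t=T$, or $S_{t+1}>1$, or $A_{t+1}>x$. Then
$$\sum_{t\le\tau'}B_t\|e_t+o_t\|^2\le2+2x.$$
Let $Z$ be the likelihood ratio of the true law against $\mathbb Q$, stopped at $\tau'$. Its square is a mean-one exponential martingale times the exponential of the sum above. So $\mathbb E_{\mathbb Q}Z^2\le e^{2+2x}$.

The event $\{\tau<\infty,\ A_\tau\le x\}$ is contained in $\{\tau'=\tau\}\cup\{S_{\tau'+1}>1\}$. The latter event is determined at time $\tau'$ and has $\mathbb Q$-probability at most $C\delta$. By Cauchy–Schwarz,
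$$\Pr[\tau<\infty,\ A_\tau\le x]\le e^{1+x}\sqrt{C\delta}\le C\delta^{1/10}.$$

*Step 2: large $A_t$ gives large odds.* Under the true law,
$$\log O_t=2A_t+2U_t,\qquad U_t=\sum_{i\le t}\sqrt{B_i}\,o_i^\top\xi_i,$$
and $\exp(-U_t-A_t/2)$ is a martingale of mean one. If $A_t>x$ and $\log O_t\le x/2$, then
$$-U_t-A_t/2\ge A_t/2-x/4>x/4.$$
By the maximal inequality, this happens at some time with probability at most $e^{-x/4}=\delta^{1/10}$.

Since $e^{x/2}=\delta^{-1/5}$, the two steps prove the theorem. ∎

### Proof of Theorem 4.4

*Population loss.* Let $\rho=u^\top v$. The Hermite coefficients of $\sigma$ are $\gamma^jc_j/\sqrt{R(\gamma^2)}$, so
$$r=r(\rho)=R(\gamma\rho)/\sqrt{R(\gamma^2)}\in[0,1].$$
We have $r'(\rho)\ge kc_k^2\gamma^k\rho^{k-1}$ on $[0,1]$, and $r(1)\to1$ as $\gamma\to1$.

The average $\frac1n\sum_i\sigma(v^\top x_i)g_u(x_i)$ has mean $r$ and variance $(1-r^2)/n$. Therefore
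$$L_{\rm train}=1-2\alpha\mu r-2\kappa r^2+\alpha^2+2\alpha\kappa\mu r+\kappa^2\Big(r^2+\frac{1-r^2}n\Big).\tag{9}$$
The risk $L_{\rm TL}$ is (9) with $\mu=0$.

At $r=1$, gradient flow in $\theta=(\alpha,\kappa)$ reads
$$\dot\alpha=-2(\alpha+\mu\kappa-\mu),\qquad\dot\kappa=-2(\mu\alpha+\kappa-1).$$
Its solution from $(\alpha_0,0)$ is the curve $\theta(s)$ in (4).

The negative gradient in $v$, projected orthogonally to $v$, is $A\,(u-\rho v)$, where
$$A=F\,r'(\rho),\qquad F=-\partial_rL_{\rm train}=2\alpha\mu(1-\kappa)+2\kappa r\big(2-\kappa(1-1/n)\big).$$
The first term of $F$ comes from the prior, and it does not vanish with $r$.

*Constants.* Along (4), $\alpha(s)\ge\alpha_0e^{-2s}$ and $e^{-2s}\le1-\kappa(s)\le1$. Hence $F\ge2\mu\alpha_0e^{-4s_*}$ there, for every $r\in[0,1]$. Call the $\varepsilon$-neighborhood of $\theta([0,s_*])$ the *tube*. After decreasing $\varepsilon\le1$, we have $F\ge\mu\alpha_0e^{-4s_*}$ in the tube.

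Write $l=\log d$, and let $\zeta_t$ be the error of the gradient estimate at step $t$. The map $\nabla_\theta L_{\rm train}$ is Lipschitz in $(\theta,r)$ for $\theta$ in the tube. As long as the earlier iterates lie in the tube, the discrete Grönwall inequality gives
$$\|\theta_t-\theta(t/l^2)\|\le C_1\Big(l^{-2}+\max_{i<t}\|\zeta_i\|+l^{-2}\sum_{i<t}(1-r_i)\Big),\tag{10}$$
where $C_1\ge1$ depends only on $s_*$.

Choose $\gamma$, and then $\delta\in(0,1/4)$, such that
$$1-r(\rho)\le\frac{\varepsilon}{2C_1(1+s_*)}\qquad\text{for }\rho\ge1-2\delta.$$
Set $\eta=\delta/8$.

*Noise.* Let $\rho_{\min}=1/(l\sqrt d)$. With probability $1-o(1)$ we have $|\rho_0|\ge\rho_{\min}$. Since $g$ is even, we may assume $\rho_0>0$.

The functions $\sigma$ and $\sigma'$ are bounded. In the tube, the derivative of the per-prompt loss in a unit direction $e$ of $v$ is thus at most $C(1+w^2)\sum_i|e^\top x_i|$. Its derivatives in $\theta$ are at most $C(1+w^2)$. So $\zeta_t$ is conditionally centered, with covariance at most $\nu^2I$, where
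$$\nu^2=Cl^4/B=O(\rho_{\min}^{2k-2}\,l^{-6}).$$
The factor $l^4$ is slack that we use at the end.

Let $\zeta_t^\perp$ be the part of the $v$-component of $\zeta_t$ orthogonal to $v_t$. Apply Chebyshev's inequality and a union bound over $O(l^2)$ steps. With probability $1-o(1)$, at all steps before the tube is left,
$$|u^\top\zeta_t^\perp|\le\nu l^2=o(\rho_{\min}^{k-1}),\qquad\|\zeta_t\|\le\nu l^2\sqrt d=o(\rho_{\min}^{k-2}).$$

*Growth of the overlap.* Suppose $\theta_t$ is in the tube and $\rho_t\in[\rho_{\min},1-\delta]$. Then $A\ge c\rho_t^{k-1}$, so for large $d$,
$$-u^\top\hat G\ge\frac{A(1-\rho_t^2)-|u^\top\zeta_t^\perp|}{A+\|\zeta_t\|}\ge\frac{A\delta/2}{2A/\rho_t}=2\eta\rho_t.$$
It follows that
$$\rho_{t+1}\ge\rho_t\,\frac{1+2\eta^2}{\sqrt{1+\eta^2}}\ge(1+\eta^2)\rho_t.$$
If instead $\rho_t>1-\delta$, then $\rho_{t+1}\ge\rho_t-2\eta\ge1-2\delta$.

Thus, until the tube is left, $\rho_t\ge1-2\delta$ at all but the first $O(l)$ steps. The right side of (10) is then at most $\varepsilon/2+o(1)$. By induction the tube is never left, which proves (i) and (ii).

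*Implementation as a run.* Let $\phi_t$ be the per-prompt gradient divided by $l^2$, with $p_t=d+2\le B$. Multiply the answer by $l^2$, and stop if $\theta$ leaves the tube. For large $d$ we have $\mathbb E_0\|\phi_t\|^2\le p_t$. The added noise has variance $l^4/B$ per coordinate, which $\nu$ allows.

For a sampled run, also clip $\phi_t$ to norm $\sqrt{p_t}$. If $\Pi$ is bounded or Gaussian, then with probability $1-o(1)$ all prompts satisfy $w^2\le l^{3/2}$ and $\|x_i\|\le2\sqrt d$. On that event the clipping is never active. ∎

### Proof of Theorem 4.5

(i) The likelihood ratio of a prompt is
$$\Lambda_u=\sum_w\Pi(w)\prod_{i\le N}q\,\mathbf 1[y_i=wg_u(x_i)].$$
Hence
$$\langle\Lambda_u,\Lambda_{u'}\rangle=\sum_{w,w'}\Pi(w)\Pi(w')\big(q\Pr_x[wg_u(x)=w'g_{u'}(x)]\big)^N.$$

The difference $\Delta=g_{u'}(x)-g_u(x)$ depends only on the unsigned tokens. Given those tokens, $g_u(x)$ is uniform on $\mathbb F_q$. The event above is $(w-w')g_u(x)=w'\Delta$. For $w\ne w'$ it has probability $1/q$. For $w=w'$ it has probability $\prod_j(1+\rho_j)/2$, where $\rho_j=u_j^\top u_j'/V$. Writing $\pi_2=\sum_w\Pi(w)^2\le\pi$, we obtain
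$$\langle\Lambda_u-1,\Lambda_{u'}-1\rangle=\pi_2\Big(\prod_{j\le J}(1+\rho_j)^N-1\Big).$$

Dropping the term $-1$ only increases the associated quadratic form. The remaining kernel is symmetric and nonnegative, and its row averages are at most
$$\pi_2\prod_j\mathbb Ee^{N\rho_j}\le\pi_2\,e^{JN^2/(2V)}\le2\pi_2.$$
Its operator norm is therefore at most $2\pi_2$. The Cauchy–Schwarz argument of Lemma C.1 gives
$$\operatorname{avg}_u(\mathbb E_u\psi-\mathbb E_0\psi)^2\le2\pi_2\,\mathbb E_0\psi^2.\tag{11}$$
So Lemma D.1 applies with $\lambda=2\pi$.

It remains to treat the junk run. Fix a predictor $f$ and let $\psi=\mathbf 1[f=y_N]$, so that $\mathbb E_0\psi=1/q$. Apply (11) to the uniform prior, for which $\pi_2=1/(q-1)\le\pi$. The accuracy of $f$ reaches $1/q+\varepsilon$ for at most a fraction $2\pi/\varepsilon^2$ of all $u$. A union bound over $W+1$ predictors proves (i).

(ii) Let $\Pi(w_0)=\pi$. Use the query $\phi=(\phi^1,\dots,\phi^J)$ with
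$$\phi^j=\sqrt V\,(-1)^{\operatorname{bit}_j(y_1/w_0)}\,x_1^j,$$
so that $\|\phi\|^2=JV=p$. Given $w=w_0$, the mean of $\phi^j$ is $u_j/\sqrt V$.

Now let $w\ne w_0$ and $t=w/w_0$. The linear functional $z\mapsto\operatorname{bit}_j(tz)$ is nonzero. It differs from $\operatorname{bit}_j$, because $z\mapsto\operatorname{bit}_j((t-1)z)$ is also nonzero. So it involves some bit $i\ne j$. Negating $x_1^i$ then negates $\phi^j$, and the conditional mean is zero. Altogether,
$$\mathbb E_u\phi^j=\pi u_j/\sqrt V.$$

Each coordinate of the answer has variance at most $2/B$. Take $B=\lceil2JV^2/(\varepsilon\pi^2)\rceil\ge p$. By Chebyshev's inequality and a union bound over the $JV$ coordinates, the signs of the answer equal $u$ with probability at least $1-\varepsilon$.

The run then outputs $y_1g_u(x_N)/g_u(x_1)$, read as $0$ when $g_u(x_1)=0$. This equals $y_N$ whenever $g_u(x_1)\ne0$, which has probability $1-1/q$. ∎
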